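# A Sharp Threshold for Learning Graphon Mean-Field Games with Monotone Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when Lasry–Lions monotone rewards make a Graphon Mean-Field Game (GMFG) learnable. We measure the nonlinearity of a monotone coupling by $\theta\in[0,1]$, and the overlap between the communities of a graphon by an explicit $\rho\in[0,1]$. For every piecewise Lipschitz graphon and every $\theta>0$, there is a phase transition on the circle $\theta^2+\rho^2=1$. On and inside it, all games are weakly monotone and can be learned in polynomial time. Outside it, finding an equilibrium to constant accuracy takes $2^{\Omega(|\mathcal S|)}$ queries and is PPAD-hard, even with horizon two, boundedly many actions and a small constant entropy regularization. Every non-constant Lipschitz graphon has $\rho=1$, so on such a graphon an arbitrarily small nonlinearity causes exponential hardness. We also find the exact PPAD threshold for local congestion costs. Finally, when all players share one initial distribution, we show that the class of monotone couplings is tractable if and only if the graphon connects only players of equal degree.

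## 1 Introduction

A Mean-Field Game (MFG) replaces a large population by one representative player. If the cost of crowding is monotone in the sense of Lasry and Lions (2007), a Nash Equilibrium (NE) can be learned efficiently, however nonlinear that cost is. A GMFG allows the players to differ: each responds to her own weighted average of the population. Zhang, Tan, Wang and Yang (2023) proved convergence rates in this setting under *weak monotonicity*, an integral inequality that involves the rewards and the graphon together.

This leaves two questions. First, on which graphons does an ordinary monotone crowding cost give a weakly monotone game? Second, does efficient learning need weak monotonicity, or could a better algorithm rely on the monotonicity of the cost alone?

We answer both. We fix a graphon $W$ and consider all games on $W$ whose coupling is within relative distance $\theta>0$ of a symmetric linear crowding cost. This class is efficiently learnable exactly when all its games are weakly monotone, and that happens exactly when $\theta^2+\rho(W)^2\le1$.

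The lower bound faces three difficulties. The reduction cannot choose the graphon, which may have only two communities. All players share one monotone coupling. And the result must hold arbitrarily close to the threshold, where monotonicity barely fails.

We first use duality to turn any violation of the threshold into a direction that is unstable for several groups of players at once. We then add private convex costs until this direction becomes exactly neutral. At that critical point the groups are forced to imitate one another, while their common choice remains free. An arbitrarily small perturbation of the coupling can therefore steer that choice by any Lipschitz vector field.

**Main Contributions:** Theorem 4.3 establishes the threshold, with an unconditional exponential lower bound above it. Theorem 4.5 establishes the corresponding threshold for local congestion costs. Theorem 4.6 shows that both persist under a common initial distribution whenever degrees determine the graphon. Theorem 4.7 classifies all graphons on which Lasry–Lions monotonicity suffices under a common initial distribution. Table 1 compares these results with the closest earlier ones.

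**Table 1: Comparison with earlier results**

| | Interaction | Hypothesis on costs | Conclusion |
|---|---|---|---|
| Zhang et al. (2023); Dong et al. (2024) | Graphon | Weak monotonicity | Polynomial rates |
| Yardim et al. (2024) | Homogeneous | Not monotone | PPAD-complete |
| Klimm and Warode (2018) | Several classes | A separate cost for each class | PPAD-complete |
| **This work** | **Any fixed graphon** | **One shared monotone coupling** | **Exact threshold** |

## 2 Related Works

Fictitious play and mirror descent for monotone MFGs were analyzed by Perrin et al. (2020) and Pérolat et al. (2022). Recent algorithms include those of Aydın et al. (2026) and Bayraktar et al. (2026). For GMFGs, Dong et al. (2024) strengthened the guarantees of Zhang et al. (2023) to the last iterate, and Amini et al. (2026) proved uniqueness under monotonicity in an extended model. These works take monotonicity of the whole game as a hypothesis.

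On the negative side, Yardim et al. (2024) proved PPAD-completeness for non-monotone MFGs. Klimm and Warode (2018) did so for Wardrop equilibria with class-specific affine costs, which is the closest precursor of Theorem 4.5. Hajiaghayi and Mahdavi (2026) study complexity thresholds for network Cournot competition. We know of no earlier exact threshold or classification for GMFGs.

Several tools are borrowed. The inequality behind the positive half of Theorem 4.3 is a form of the criterion of Strang (1962) and Gustafson (1968) for positivity of operator products. Our duality argument uses an optimality condition for diagonal scaling that goes back to Forsythe and Straus (1955). That linear multipliers can destroy the monotonicity of nonlinear maps is known in control theory (Kulkarni and Safonov, 2002). Encoding fixed points by imitation is due to McLennan and Tourky (2005) and Babichenko (2016). Our reductions start from problems of Rubinstein (2015, 2016).

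**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $|x|$ for the Euclidean norm, and $|C|$ for the measure of $C\subseteq[0,1]$. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$.

## 3 Preliminaries

### 3.1 Graphon Mean-Field Games

A graphon is a symmetric function $W:[0,1]^2\to[0,1]$. Throughout, $W$ is *piecewise Lipschitz*: $[0,1]$ is split into finitely many intervals with rational endpoints, and $W$ is Lipschitz on the product of any two. A point is *interior* if it is interior to one of these intervals. The *row* of $\alpha$ is $W(\alpha,\cdot)\in L^1$, and its *degree* is $d(\alpha)=\int W(\alpha,\beta)\,d\beta$. For running-time upper bounds we assume that $W$ can be evaluated in polynomial time.

A game has finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H$ and transition kernels $P_h(\cdot\mid s,a)$. The initial distribution $\mu_1^\alpha$ is a step function of the player $\alpha$. It is *common* if it does not depend on $\alpha$, as in Zhang et al. (2023). A policy profile $\pi$ induces state distributions $\mu_h^\alpha$. The aggregates and rewards are
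$$z_h^\alpha=\int_0^1W(\alpha,\beta)\mu_h^\beta\,d\beta,\qquad r_h(s,a,z)=r_h^0(s,a)-f_h(z)_s .$$
The *coupling* $f_h:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ satisfies $\|f_h(z)-f_h(z')\|_\infty\le L\|z-z'\|_1$, where $L\ge1$. Rewards lie in $[0,1]$ at all aggregates that policies can produce.

Let $J^{\lambda,\alpha}(\pi^\alpha,\mu)$ be the expected sum of $r_h-\lambda\log\pi_h^\alpha(a_h\mid s_h)$. A profile is an *$\varepsilon$-NE* if
$$\mathrm{Exploit}(\pi)=\int_0^1\Big(\max_{\pi'}J^{\lambda,\alpha}(\pi',\mu)-J^{\lambda,\alpha}(\pi^\alpha,\mu)\Big)d\alpha\le\varepsilon .$$

A coupling is *monotone* if $\langle f(z)-f(z'),z-z'\rangle\ge0$. The game is *weakly monotone* (Zhang et al., 2023) if, for every $h$ and all profiles of state distributions $\mu,\tilde\mu$ with aggregates $z,\tilde z$,
$$\int_0^1\big\langle\mu^\alpha-\tilde\mu^\alpha,\ f_h(z^\alpha)-f_h(\tilde z^\alpha)\big\rangle\,d\alpha\ge0.\tag{1}$$
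On a constant graphon, monotonicity of the couplings implies (1).

### 3.2 The Learning Model

The learner knows everything except the couplings. A *query* $(h,z)$ returns $f_h(z)$ exactly. The output is a profile that is a step function of $\alpha$. With $H$ queries one obtains the exact action-value function of any one player under any profile. Hence our query lower bounds also bound $HNT$ for any method that runs $T$ rounds with $N$ sampled players, however many episodes it collects.

A class of games is *tractable* if, for every $\lambda\ge0$, an $\varepsilon$-NE can be found with a number of queries and arithmetic operations polynomial in $|\mathcal S|,|\mathcal A|,H,L,1/\varepsilon$ and the number of steps of $\mu_1$.

A class is *exponentially hard* if there are constants $\varepsilon_0,\lambda_0>0$ such that the following hold for every $\lambda\in[0,\lambda_0]$, already for its games with $H\le3$, $|\mathcal A|=O(1)$ and $L=O(|\mathcal S|)$:

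- Every randomized learner that finds an $\varepsilon_0$-NE with probability $2/3$ makes $2^{\Omega(|\mathcal S|)}$ queries.
- Finding an $\varepsilon_0$-NE is PPAD-hard when the couplings are given by polynomial-time evaluation routines.

## 4 The Threshold for Learning NE

### 4.1 Nonlinearity and Overlap

**Definition 4.1 (Nonlinearity).** A coupling has *nonlinearity at most* $\theta\in[0,1]$ if, up to an additive constant, $f(z)=B^\top g(Bz)$ for a matrix $B$ and a map $g$ such that $g-\mathrm{id}$ is $\theta$-Lipschitz in the Euclidean norm. We write $\mathcal G(W,\theta)$ for the games on $W$ with such couplings.

All these couplings are monotone, and $\theta=0$ gives the symmetric linear ones. Conversely, a $c$-strongly monotone, $C$-Lipschitz map $f$ has nonlinearity at most $\sqrt{1-c^2/C^2}$, because this number bounds the Lipschitz constant of $(c/C^2)f-\mathrm{id}$. Multiplying the input or the output by a positive scalar preserves nonlinearity.

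A graphon is a *step graphon* if its interior points have only finitely many rows. Its *block matrix* $M$ is obtained by merging players with equal rows and deleting those with zero row.

**Definition 4.2 (Overlap).** If $W$ is a step graphon and $M$ is positive definite, let
$$\rho(W)=\min\{\rho:\ (1-\rho)\Lambda\preceq M\preceq(1+\rho)\Lambda\ \text{ for some positive diagonal }\Lambda\},$$
$$\rho_{\rm loc}(W)=\max\{p^\top Mq:\ p^\top Mp=q^\top Mq=1,\ p\text{ and }q\text{ have disjoint supports}\}.$$
Both are $0$ if $M$ has at most one row. For all other graphons, both are $1$.

Applying the two matrix inequalities to $p\pm q$ shows that $\rho_{\rm loc}\le\rho$. For two communities and $M\succ0$, both equal $M_{12}/\sqrt{M_{11}M_{22}}$. For $K$ communities with internal rate $a$ and external rate $b<a$, symmetry gives $\rho=Kb/(2a+(K-2)b)$. The sizes of the communities play no role.

### 4.2 General Couplings

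**Theorem 4.3.** *Let $W$ be a graphon and $\theta\in(0,1]$.*

*(i) If $\theta^2+\rho(W)^2\le1$, then every game in $\mathcal G(W,\theta)$ is weakly monotone and the class is tractable.*

*(ii) If $\theta^2+\rho(W)^2>1$, then $\mathcal G(W,\theta)$ is exponentially hard, already with $H=2$.*

Proposition 5.1 below solves every weakly monotone game and every game of nonlinearity $0$. This gives the following consequence.

**Corollary 4.4.** *For $\theta>0$, the class $\mathcal G(W,\theta)$ is tractable if and only if all its games are weakly monotone. If $W$ is Lipschitz and not constant, the class is tractable for $\theta=0$ and exponentially hard for every $\theta>0$.*

These statements concern classes. An individual game above the threshold can still be weakly monotone.

### 4.3 Local Congestion

In the standard crowding models, the cost of a state depends only on the load of that state. Let $\mathcal G_{\rm loc}(W,\theta)\subseteq\mathcal G(W,\theta)$ consist of the games with $f_h(z)_s=c_{h,s}(z_s)$, where all difference quotients of $c_{h,s}$ lie in $[(1-\theta)b_{h,s},(1+\theta)b_{h,s}]$ for some $b_{h,s}\ge0$. Such costs can be approximated from polynomially many queries, so any obstruction must be computational.

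**Theorem 4.5.** *Let $W$ be a graphon and $\theta\in(0,1]$.*

*(i) If $\theta^2+\rho_{\rm loc}(W)^2\le1$, then every game in $\mathcal G_{\rm loc}(W,\theta)$ is weakly monotone and the class is tractable.*

*(ii) Otherwise there are $\varepsilon_0,\lambda_0>0$ such that, for every $\lambda\in[0,\lambda_0]$, finding an $(\varepsilon_0/|\mathcal S|)$-NE is PPAD-hard. This holds with $H=2$, $|\mathcal A|=O(1)$, $L=O(|\mathcal S|)$, and explicit piecewise linear costs with $O(1)$ pieces.*

### 4.4 A Common Initial Distribution

With a common initial distribution, players differ only through the graphon. Call $W$ *degree-determined* if $W(\alpha,\beta)=\omega(d(\alpha),d(\beta))$ for a continuous $\omega$ on $[0,1]^2$. Examples are block models with distinct degrees and continuous graphons with a strictly monotone degree function.

**Theorem 4.6.** *If $W$ is degree-determined, Theorems 4.3(ii) and 4.5(ii) hold for games with a common initial distribution and $H=3$.*

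Both graphons in the experiments of Zhang et al. (2023) are degree-determined. Their block model has rates $0.9$ and $0.3$, so $\rho=\rho_{\rm loc}=1/3$. Local congestion on it is tractable if the slopes of each cost vary by a factor of at most $17+12\sqrt2\approx34$, and is PPAD-hard for every larger factor. On their exp-graphon $\tanh(3\alpha\beta/2)$, it is PPAD-hard for every factor above $1$.

Some condition on $W$ is needed in Theorem 4.6, because a regular graphon with a common initial distribution always has a homogeneous equilibrium. For the class of all monotone couplings, this is the only obstruction. Call $W$ *locally regular* if $d(\alpha)=d(\beta)$ for almost every pair with $W(\alpha,\beta)>0$.

**Theorem 4.7.** *Consider the games on $W$ with a common initial distribution and monotone couplings. If $W$ is locally regular, this class is tractable. Otherwise it is exponentially hard, even with nonlinearity at most some fixed $\theta<1$.*

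Thus Lasry–Lions monotonicity alone suffices precisely when the GMFG can be solved as a collection of separate MFGs.

## 5 Learning Below the Threshold

For completeness we give an algorithm with a guarantee in exploitability. It is smoothed fictitious play on the occupancy measures $\nu_h^\alpha(s,a)=\mu_h^\alpha(s)\pi_h^\alpha(a\mid s)$. Its analysis follows Hofbauer and Sandholm (2009), Perrin et al. (2020) and Geist et al. (2022), and we claim no novelty for it.

**Algorithm 1**

1. Let $\nu_0$ be the occupancy measure of the uniform policy.
2. For $t=0,\dots,T$:
   - Query the rewards $r_t$ at the aggregates of $\nu_t$.
   - Compute the occupancy measure $\nu_t^+$ of the regularized best response to $r_t$.
   - Set $\nu_{t+1}=(1-\gamma)\nu_t+\gamma\nu_t^+$.
3. Output the policy of the least exploitable iterate.

**Proposition 5.1.** *Suppose the game is weakly monotone or has nonlinearity $0$. Run on a step approximation of $W$ with suitable parameters, Algorithm 1 finds an $\varepsilon$-NE in $\tilde O(H^3L^2/\varepsilon^2)$ iterations, each of polynomial cost.*

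## 6 Conclusion

On every graphon, the nonlinearity at which weak monotonicity first fails is also the point beyond which learning is exponentially hard. Guarantees for nonlinear couplings on non-constant Lipschitz graphons must therefore use more than the monotonicity of the coupling. Two questions remain open. One is the exact threshold under a common initial distribution when $W$ is neither degree-determined nor locally regular. The other is how the threshold moves as $\lambda$ grows.

# Appendix

## A Proof of Theorems 4.3(i) and 4.5(i)

By Proposition 5.1 it suffices to prove (1). Since $\theta>0$, the overlap is below $1$, so $W$ is a step graphon with $M\succ0$. Players with zero row contribute nothing to (1). Let $x_i\in\mathbb R^{\mathcal S}$ be the integral of $\mu^\alpha-\tilde\mu^\alpha$ over community $i$.

**General couplings.** Put $v_i=Bx_i$ and $w_i=\sum_jM_{ij}v_j$. The left side of (1) is at least
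$$\sum_i\big(\langle v_i,w_i\rangle-\theta|v_i||w_i|\big).$$
This expression is unchanged if $v_i,w_i$ are replaced by $\Lambda_{ii}^{1/2}v_i,\Lambda_{ii}^{-1/2}w_i$. We may therefore assume that the optimal $\Lambda$ is $I$. Then $\sum_i|w_i-v_i|^2\le\rho^2\sum_i|v_i|^2$, and so
$$2\sum_i\langle v_i,w_i\rangle\ge\sum_i\big(|w_i|^2+(1-\rho^2)|v_i|^2\big)\ge2\sqrt{1-\rho^2}\sum_i|v_i||w_i|.$$
Since $\sqrt{1-\rho^2}\ge\theta$, inequality (1) follows.

**Local couplings.** State $s$ contributes $b_{h,s}\sum_i\sigma_ix_i(Mx)_i$, where now $x=(x_i(s))_i$ and $\sigma_i\in[1-\theta,1+\theta]$. This is linear in $\sigma$, so we may take $\sigma_i=1\pm\theta$. Split $x=p+q$ according to the sign. The sum becomes
$$(1+\theta)p^\top Mp+(1-\theta)q^\top Mq+2p^\top Mq\ \ge\ 2\big(\sqrt{1-\theta^2}-\rho_{\rm loc}\big)\sqrt{p^\top Mp\cdot q^\top Mq}\ \ge\ 0.\qquad\blacksquare$$

## B Proof of Theorems 4.3(ii) and 4.5(ii)

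We reduce from the following problem. Given $\Psi:[-1,1]^n\to\mathbb R^n$, find $t\in[-1,1]^n$ with
$$\|t-\operatorname{clip}(t-\Psi(t))\|\le\varepsilon_1.\tag{B.1}$$
For an absolute constant $\varepsilon_1>0$, it is hard in two cases.

*General case.* Here $\|\cdot\|=n^{-1/2}|\cdot|$ and $\Psi=\mathrm{id}-F$, where $F$ is an $O(1)$-Lipschitz self-map of the cube. Then (B.1) asks for an approximate fixed point of $F$, which is PPAD-hard (Rubinstein, 2016, Theorem 3.2). With oracle access to $F$, success probability $1/2$ requires $2^{\Omega(n)}$ queries. This is the black-box form of the same reduction, from which Corollary 1.9 of that paper is derived.

*Local case.* Here $\|\cdot\|=\|\cdot\|_\infty$ and $\Psi(t)=Qt+q$. All entries are bounded, and $Q$ has zero diagonal and at most three nonzero entries in each row and column. Finding a constant-approximate NE of a two-action polymatrix game of degree three is PPAD-hard (Rubinstein, 2015, Theorem 1). Let player $k$ use her first action with probability $(1+t_k)/2$, and let $\Psi_k$ be the payoff advantage of her second action. Then (B.1) gives an $O(\varepsilon_1)$-approximate NE.

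We treat both cases together in four steps:

- We construct a critical linear system on finitely many players.
- We perturb $n$ copies of it by $\Psi$.
- We realize the perturbed system as a game on $W$.
- We decode a solution of (B.1) from any approximate NE.

We use small parameters $\eta$ and $\delta=\eta^2$. The notation $O(\cdot)$ hides factors independent of $n,\eta,\delta$. A "constant" may depend on $\eta$ and $\delta$, but never on $n$.

**Step 1: A critical system.**

**Lemma B.1.** *Suppose $\theta^2+\rho(W)^2>1$. There are interior points $\alpha_1,\dots,\alpha_K$ with distinct rows, vectors $v_i\in\mathbb R^m$, matrices $D_i$ with $\|D_i-I\|_{\rm op}<\theta$, and numbers $\kappa_i>0$ such that*
$$M_{ij}=W(\alpha_i,\alpha_j),\qquad G_{ij}=M_{ij}\langle v_i,D_iv_j\rangle+\kappa_i\mathbb 1\{i=j\}$$
*have the following properties.*

*(a) $K\ge2$, $M_{12}>0$, $G\mathbf 1=0$, and $u^\top G=0$ for some entrywise positive $u$.*

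*(b) Let $x\in[-1,1]^K$, and let $T$ be a nonnegative diagonal matrix with $T_{ii}=0$ whenever $|x_i|<1$. Then $\max_i|x_i-x_1|=O(|(G+T)x|)$.*

*If $\theta^2+\rho_{\rm loc}(W)^2>1$, the $D_i$ can be taken diagonal.*

The proof is in Appendix F. Put $w_i=\sum_jM_{ij}v_j$. By (a), $\langle v_i,D_iw_i\rangle=-\kappa_i$. In particular $v_i$ and $w_i$ are nonzero.

**Step 2: Perturbation by $\Psi$.** We construct the following objects:

- a set $\mathcal E$ of $O(n)$ resources;
- matrices $V_i\in\mathbb R^{\mathcal E\times n}$ with $O(1)$ nonzero entries, each of size $O(1)$, in every row and column;
- vectors $c_i\in\mathbb R^n$ with entries $O(1)$;
- maps $g_i:\mathbb R^{\mathcal E}\to\mathbb R^{\mathcal E}$ with $g_i(0)=0$ and $\mathrm{Lip}(g_i-\mathrm{id})\le\theta'$, for a fixed $\theta'<\theta$.

For $x=(x_1,\dots,x_K)$ with $x_j\in[-1,1]^n$, define
$$\Gamma_i(x)=V_i^\top g_i\Big(\sum_jM_{ij}V_jx_j\Big)+c_i.$$
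We will arrange that
$$\Gamma_i(x)+\kappa_ix_i=\sum_jG_{ij}x_j+\eta\,\phi_i(x),\qquad\sum_iu_i\phi_i(t,\dots,t)=\Psi(t),\tag{B.2}$$
where each $\phi_i$ is $O(1)$-bounded and $O(1)$-Lipschitz in $\|\cdot\|$.

Start with $\mathcal E=[m]\times[n]$, $V_i=v_i\otimes I$, $g_i=D_i\otimes I$ and $c_i=0$. This gives the first identity of (B.2) with $\phi=0$.

In the general case, let $U=|w_1|^{-2}w_1^\top\otimes I$. Change only $c_1$ and $g_1$, to
$$c_1=\frac{\eta\Psi(0)}{u_1},\qquad g_1(y)=(D_1\otimes I)y+\frac{\eta}{u_1|v_1|^2}V_1\big(\Psi(\operatorname{clip}Uy)-\Psi(0)\big).$$
Since $V_1^\top V_1=|v_1|^2I$ and $U(w_1\otimes t)=t$, we obtain (B.2). The Lipschitz bound on $g_1-\mathrm{id}$ holds for small $\eta$.

In the local case, set $c_1=\eta q/u_1$ and add resources. A new resource is specified by slopes $\sigma_i\in(1-\theta,1+\theta)$ and vectors $\ell_i\in\mathbb R^n$. We append the row $\sqrt\eta\,\ell_i^\top$ to $V_i$, and let $g_i$ multiply the new coordinate by $\sigma_i$. This adds $Zt$ to $\sum_iu_i\phi_i(t,\dots,t)$, where
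$$Z=\sum_{i,j}u_i\sigma_iM_{ij}\,\ell_i\ell_j^\top .$$
Fix $k\ne l$ and use only vectors supported on $\{k,l\}$. The finite sums of such $Z$ form a convex cone of $2\times2$ matrices. It contains the following elements:

- Taking all $\ell_i=\ell$ gives a positive multiple of $\ell\ell^\top$.
- Taking one resource for each $e\in[m]$, with $\sigma_i=(D_i)_{ee}$ and $\ell_i=(v_i)_e\ell$, gives $-(\sum_iu_i\kappa_i)\ell\ell^\top$.
- Take $\ell_1=\mathbf e_k$, $\ell_2=\pm\mathbf e_l$, all other $\ell_i=0$, and $u_1\sigma_1\ne u_2\sigma_2$. Since $M_{12}>0$, this gives a nonzero antisymmetric part of either sign.

The cone therefore contains every $2\times2$ matrix. Fix one representation of each of $\pm\mathbf e_k\mathbf e_l^\top$. For every nonzero $Q_{kl}$, add a copy with its vectors scaled by $\sqrt{|Q_{kl}|}$. This gives (B.2), and each $g_i$ is a diagonal linear map.

**Step 3: Construction of the game.** All players must share one coupling. We use a background load to place the aggregates of the $K$ groups far apart, so that the coupling can imitate $g_i$ near the aggregate of group $i$.

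Let $R=O(1)$ be at least $1+\|\sum_jM_{ij}V_jx_j\|_\infty$ for all $i$ and $x$. Let $V_j^{\rm abs}$ be the entrywise absolute value of $V_j$. For a step function $b\ge0$, put
$$o_i=\Big(\int W(\alpha_i,\beta)b(\beta)\,d\beta\Big)\mathbf 1+\sum_jM_{ij}V_j^{\rm abs}\mathbf 1.$$
The rows of the $\alpha_i$ are distinct. Hence, on a sufficiently fine partition whose endpoints avoid the $\alpha_i$, generic positive values of $b$ make these $K$ integrals distinct. Multiply $b$ by a factor $O(1)$ so that every coordinate of $o_i-o_j$ exceeds $4R$ in absolute value whenever $i\ne j$.

Define the 1-Lipschitz map $\chi_r$ by $\chi_r(y)=y$ for $|y|\le r$, and $\chi_r(y)=(2r-|y|)_+\,y/|y|$ otherwise. In the general case let $\chi=\chi_r$ with $r=R\sqrt{|\mathcal E|}$. In the local case let $\chi$ apply $\chi_R$ to each coordinate. Set
$$g(y)=y+\sum_i(g_i-\mathrm{id})\big(\chi(y-o_i)\big).$$
The summands have disjoint supports (coordinate by coordinate in the local case). Thus $g-\mathrm{id}$ is $\theta'$-Lipschitz, and
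$$g(o_i+y)=o_i+g_i(y)\quad\text{for }\|y\|_\infty\le R.\tag{B.3}$$
In the local case, $g$ acts coordinatewise and is piecewise linear with $O(1)$ pieces.

Choose disjoint intervals $C_i\ni\alpha_i$ on which $b$ is constant and $\|W(\alpha,\cdot)-W(\alpha_i,\cdot)\|_\infty\le\delta$. Split the rest of $[0,1]$ into intervals $C_{K+1},\dots,C_{K'}$ on which $b$ is constant. Let $b_j$ be the value of $b$ on the cell $C_j$, and put $V_j=0$ for $j>K$. The game has two steps.

1. A player in $C_j$ starts in state $(j,k)$, with $k$ uniform in $[n]$. She chooses $a$ from a grid of $[-1,1]$ that has mesh at most $\delta$ and contains $\pm1$. If $j\le K$, she pays
$$\frac{\tau}{|C_j|}\Big(\frac{\kappa_j}2a^2+(c_j-V_j^\top o_j)_k\,a\Big).$$
She moves to $e\in\mathcal E$ with probability
$$\tau\Big(\frac{b_j}n+\frac{|(V_j)_{ek}|+a(V_j)_{ek}}{|C_j|}\Big),$$
and otherwise to a sink. The constant $\tau>0$ is small enough for these to be probabilities.
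2. At resource $e$ she pays $g(y)_e$, where $y=(n/\tau)z|_{\mathcal E}$ is her *normalized aggregate*. The sink is free.

This game has nonlinearity at most $\theta'$, with $|\mathcal S|=O(n)$ and $L$ at most a constant times $n$. Attainable normalized aggregates and costs are bounded entrywise by a constant. Shifting and rescaling the rewards into $[0,1]$ therefore only changes $\varepsilon_0$ and $\lambda_0$ by a constant factor. Building the game takes the single value $\Psi(0)$, and each query takes one further evaluation of $\Psi$.

For the PPAD reduction, round the real data to nearby rationals before building the game. A constant precision keeps the nonlinearity below $\theta$ and adds only $O(\delta)$ to the errors below.

**Step 4: Decoding.** Fix a profile. Let $x^\alpha_k$ be the mean action of $\alpha$ at her initial state with index $k$, and let $\Delta_k^\alpha$ be her unregularized regret there. Put $\Delta_k=\int\Delta_k^\alpha\,d\alpha$.

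The regularized regret at a state is nonnegative and at least $\Delta_k^\alpha-\lambda H\log|\mathcal A|$. Hence
$$\frac1n\sum_k\big(\Delta_k-\lambda H\log|\mathcal A|\big)_+\le\mathrm{Exploit}(\pi).$$
Suppose the exploitability is at most $\varepsilon_0$ in the general case, or at most $\varepsilon_0/n$ in the local case. For any prescribed constant $\delta'>0$, small enough $\varepsilon_0,\lambda_0$ give
$$\big\|(\sqrt{\Delta_k})_{k}\big\|\le\delta'.\tag{B.4}$$

Let $x_j$ be the average of $x^\beta$ over $C_j$. For $\alpha\in C_i$ with $i\le K$, we have entrywise
$$\begin{aligned}y^\alpha&=\Big(\int W(\alpha,\beta)b(\beta)d\beta\Big)\mathbf 1+\sum_{j\le K}\frac1{|C_j|}\int_{C_j}W(\alpha,\beta)\big(V_j^{\rm abs}\mathbf 1+V_jx^\beta\big)d\beta\\&=o_i+\sum_jM_{ij}V_jx_j+O(\delta).\end{aligned}\tag{B.5}$$
By (B.3), the part of her expected cost that depends on her action is
$$\frac\tau{|C_i|}\Big(\frac{\kappa_i}2a^2+\Gamma^\alpha_ka\Big),\qquad\text{where }\Gamma^\alpha=V_i^\top g_i(y^\alpha-o_i)+c_i.$$
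By (B.5), $\|\Gamma^\alpha-\Gamma_i(x)\|=O(\delta)$. Strong convexity and Jensen's inequality give
$$\big|x_k^\alpha-\operatorname{clip}(-\Gamma_k^\alpha/\kappa_i)\big|^2\le\delta^2+\frac{2|C_i|\Delta_k^\alpha}{\tau\kappa_i}.$$
Average over $C_i$ and use (B.4) with a small $\delta'$. The vector $\tilde x_i=\operatorname{clip}(-\Gamma_i(x)/\kappa_i)$ then satisfies $\|x_i-\tilde x_i\|=O(\delta)$.

For each $k$, the definition of $\operatorname{clip}$ provides numbers $T^k_{ii}\ge0$, vanishing unless $|\tilde x_{ik}|=1$, such that $(\kappa_i+T^k_{ii})\tilde x_{ik}+\Gamma_i(x)_k=0$. By (B.2),
$$(G+T^k)\,\tilde x_{\cdot k}=e_{\cdot k},\qquad\text{where }\|e_i+\eta\phi_i(x)\|=O(\delta).\tag{B.6}$$
Put $t=\tilde x_1$ and $\omega_k=\max_i|\tilde x_{ik}-t_k|$. Lemma B.1(b) gives $\|\omega\|=O(\eta)$, so the groups imitate one another.

Now multiply (B.6) by $u^\top/\eta$, which annihilates $G$. The vector with coordinates $N_k=u^\top T^k\tilde x_{\cdot k}/\eta$ satisfies
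$$\|N+\Psi(t)\|=O(\eta+\delta/\eta)=O(\eta).$$
If $N_k>0$, then some $\tilde x_{ik}=1$, so $t_k\ge1-\omega_k$. Likewise $N_k<0$ forces $t_k\le-1+\omega_k$. In every case $|t_k-\operatorname{clip}(t_k+N_k)|\le\omega_k$. Therefore
$$\|t-\operatorname{clip}(t-\Psi(t))\|=O(\eta).$$
The same bound holds for $x_1$, which can be computed from the profile. For small $\eta$ it solves (B.1). $\blacksquare$

## C Proof of Theorem 4.6

We add a first step in which each player reveals her own degree.

**Step 1: A reporting stage.** Call a two-step game *indexed* if it has the following form, as in Appendix B. Players of cell $C_j$ start at $(j,k)$ with $k$ uniform in $[n]$. Only the second step has a coupling, and it is a function of a normalized aggregate. Whichever cells the players start in, their costs and their contributions to that aggregate are bounded entrywise by a constant.

**Lemma C.1.** *Consider an indexed game with cells $C_j=\{l_{j-1}<d\le l_j\}$, $j\in[K']$, where no $l_j$ is an atom of the law of $d$. For every $\delta'>0$, one can prepend a step with a common initial state, adding only a linear local coupling, so that the following holds for small enough $\varepsilon_0,\lambda_0$. In every $\varepsilon_0$-NE (every $(\varepsilon_0/n)$-NE in the local case):*

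*(a) the regrets at the states of the players' true cells satisfy (B.4);*

*(b) the normalized aggregates are entrywise within $\delta'$ of those obtained when every player enters her true cell.*

*Proof.* Let $\xi>0$ be small. Each player reports $j\in[K']$ and pays $\xi^{-1}\sum_{1\le i<j}l_i$. With probability $1/2$ she moves to $(j,k)$, with $k$ uniform. With probability $1/4-\xi j$ she moves to a state $\star$ that costs $4\xi^{-2}z_\star$ and leads to the sink. Otherwise she moves to the sink. The final coupling $f(z)$ is replaced by $f(2z)$.

In this proof, $O(1)$ means bounded independently of $\xi$ and $n$. Under every profile, $z_\star^\alpha=d(\alpha)/4+O(\xi)$. Raising the report from $j$ to $j+1$ thus changes the optimal total cost by
$$\xi^{-1}(l_j-d(\alpha))+O(1).$$
For small $\xi$, a player whose degree is at least $\sqrt\xi$ away from every $l_j$ loses at least $1$ by any false report. With $\lambda'=\lambda H\log|\mathcal A|$, the total mass $m_0$ of false reports is therefore at most
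$$\big|\{\alpha:\min_j|d(\alpha)-l_j|<\sqrt\xi\}\big|+\varepsilon_0+\lambda'.$$
This can be made arbitrarily small, which gives (b).

Let $p^\alpha$ be the probability that $\alpha$ reports truthfully. The regularized regret at a state is at least the expected regularized regret at the next state. Hence
$$\frac1{2n}\sum_k\int p^\alpha(\Delta_k^\alpha-\lambda')_+\,d\alpha\le\mathrm{Exploit}(\pi).$$
Also $\Delta_k\le\lambda'+O(m_0)+\int p^\alpha(\Delta_k^\alpha-\lambda')_+\,d\alpha$. Together these give (a). Finally, rescale the rewards into $[0,1]$. $\square$

**Step 2: Cells defined by degree.** If $W$ is degree-determined, the degrees $d(\alpha_i)$ are distinct and every row is a function of $d(\beta)$. In Step 3 of Appendix B we can therefore take $b$ to be a step function of the degree, and $C_i$ to be the preimage of a short interval around $d(\alpha_i)$. Choose all endpoints to be non-atoms.

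Continuity of $d$ at $\alpha_i$ gives $|C_i|>0$, and uniform continuity of $\omega$ gives the required bound on rows. Apply Lemma C.1, with the cells listed by increasing degree and with $\delta'\le\delta$. Then (B.4) and (B.5) still hold, and these are all that the decoding uses. To compute $x_1$ within $\delta$, approximate $C_1$ by a fixed finite union of rational intervals. $\blacksquare$

## D Proof of Theorem 4.7

Suppose first that $W$ is locally regular. If $d(\alpha)>0$ at an interior point, then $W>0$ on a rectangle around some $(\alpha,\beta)$, so $d$ is constant near $\alpha$. By continuity, $d$ is constant on each piece. When policies depend only on the degree, $z_h^\alpha=d(\alpha)\mu_h^\alpha$. It therefore suffices to solve finitely many monotone games on constant graphons, which Proposition 5.1 does.

Now suppose that $W$ is not locally regular. We reduce from the general case of (B.1), with $\delta=\eta^4$.

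**Step 1: Construction of the game.** There are non-atoms $l_1<l_2$ such that $C_1=\{d\le l_1\}$ and $C_2=\{d>l_2\}$ satisfy $\int_{C_1\times C_2}W>0$. Let $C_3$ contain the remaining players, and put $d_j(\alpha)=\int_{C_j}W(\alpha,\beta)d\beta$.

Consider the following indexed game. A player at $(j,k)$ moves to a marker state $\star_j$ with probability $1/4$. If $j\le2$, she also chooses $a$ from the $\delta$-grid, pays $a^2/8$, and moves to a resource $e_{jk}$ with probability $(1+a)/4$. The remaining probability goes to a free sink.

Normalize the aggregate by $y_{jk}=4n\,z(e_{jk})$ and $\zeta_j=4z(\star_j)$. Then
$$y_j^\alpha=\int_{C_j}W(\alpha,\beta)(\mathbf 1+x^\beta)\,d\beta,\qquad\zeta_j^\alpha=d_j(\alpha).$$
Let $\bar y_j$ be the projection of $y_j$ onto $[0,2]^n$, and define
$$\bar x_j=\operatorname{clip}\big(\bar y_j/\max(\zeta_j,\delta)-\mathbf 1\big),\qquad F_\eta=\mathrm{id}-\eta\Psi.$$
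Let $\psi\in[0,1]$ be a Lipschitz function of $\zeta_1+\zeta_2+\zeta_3$ that equals $1$ up to $l_1$ and $0$ from $l_2$ on. The markers cost $R'\zeta$. The two blocks of resources cost
$$\delta\,(y_1,y_2)+\psi\,\big(-F_\eta(\bar x_2),\ R\bar y_2\big)+(1-\psi)\,\big(R\bar y_1,\ -\bar x_1\big).$$

We check monotonicity. Up to a factor $1/4$, the pairing of costs with $z$ is the normalized Euclidean product in $y$ plus the standard product in $\zeta$. Fix $\zeta$, and write $\Delta$ for a difference between two arguments. Projections satisfy $\langle\Delta\bar y,\Delta y\rangle\ge\|\Delta\bar y\|^2$. So for large $R$, the map multiplied by $\psi$ contributes at least
$$R\|\Delta\bar y_2\|^2-O(1/\delta)\|\Delta\bar y_2\|\|\Delta y_1\|\ \ge\ -\tfrac\delta2\|\Delta y_1\|^2.$$
The map multiplied by $1-\psi$ is treated in the same way. Thus the resource costs are $(\delta/2)$-strongly monotone in $y$. They are also Lipschitz in $\zeta$, uniformly in $y$ and $n$.

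For large $R'$, the whole map is therefore strongly monotone and Lipschitz in $(y,\zeta)$, with constants independent of $n$. By the remark after Definition 4.1, its nonlinearity is at most a fixed $\theta<1$. Apply Lemma C.1 with $\delta'$ so small that its errors contribute only $O(\delta)$ below.

**Step 2: Decoding.** Draw $(\alpha,\beta)\in C_1\times C_2$ with density proportional to $W$. Put $X=x^\alpha$ and $Y=x^\beta$, and measure errors by $(\mathbb E\|\cdot\|^2)^{1/2}$.

Up to $O(\delta)$, the best response in $C_1$ is $F_\eta(\bar x_2)$ and that in $C_2$ is $\bar x_1$. Moreover $\bar x_2^\alpha=\mathbb E[Y\mid\alpha]$ unless $d_2(\alpha)<\delta$, an event of probability $O(\delta)$. The symmetric statement holds for $\bar x_1^\beta$. By strong convexity, as in Appendix B,
$$X=F_\eta(\mathbb E[Y\mid\alpha])+O(\sqrt\delta),\qquad Y=\mathbb E[X\mid\beta]+O(\sqrt\delta).$$
With $\mathsf KX=\mathbb E[\mathbb E[X\mid\beta]\mid\alpha]$, this gives
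$$X-\mathsf KX=-\eta\Psi(\mathsf KX)+O(\eta^2).\tag{D.1}$$

Let $\Pi$ be the conditional expectation given the events that are almost surely determined by each of $\alpha$ and $\beta$ separately. It projects onto the fixed points of $\mathsf K$, and $\Pi\mathsf K=\Pi$. We claim that for every $\epsilon>0$ there is $C_\epsilon$ such that every scalar function $Z(\alpha)$ with $|Z|\le1$ satisfies
$$\mathbb E(Z-\Pi Z)^2\le\epsilon+C_\epsilon\,\mathbb E(Z-\mathsf KZ)^2.\tag{D.2}$$
Otherwise there is a sequence with $Z_m-\mathsf KZ_m\to0$ in $L^2$ and $\mathbb E(Z_m-\Pi Z_m)^2>\epsilon$. Pass to a weak-$*$ limit $Z$. Since $\mathsf K$ has a transition density, $\mathsf KZ_m\to\mathsf KZ$ pointwise and boundedly. Hence $Z_m\to Z=\mathsf KZ=\Pi Z$ in $L^2$, a contradiction.

Average (D.2) over the coordinates of $X$ and use (D.1). This shows that $X-\Pi X=o(1)$ as $\eta\to0$, uniformly in $n$. Applying $\Pi$ to (D.1) gives $\Pi\Psi(\mathsf KX)=O(\eta)$. Since $\Psi$ is Lipschitz,
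$$\Psi(X)=\Psi(\Pi X)+o(1)=\Pi\Psi(\Pi X)+o(1)=o(1).$$
For small $\eta$, Markov's inequality shows that $x^\alpha$ solves (B.1) with probability at least $0.99$. In the query model we output $x^\alpha$ for a random $\alpha$. In the PPAD reduction we test every step of the output profile. $\blacksquare$

## E Proof of Proposition 5.1

Raising $\lambda$ to $\varepsilon/(4H\log(2|\mathcal A|))$, if it is smaller, changes exploitability by at most $\varepsilon/4$. Assume this has been done. Suppose first that $W$ is a step graphon, so that one representative per cell suffices.

All pairings below are summed over $h$ and integrated over players. Let $\Omega(\nu)$ be the integral of $\lambda\sum_{h,s,a}\nu_h(s,a)\log\pi_h(a\mid s)$. It is convex in $\nu$. Put $U(r)=\max_\nu\{\langle r,\nu\rangle-\Omega(\nu)\}$. The exploitability of iterate $t$ is
$$E_t=U(r_t)-\langle r_t,\nu_t\rangle+\Omega(\nu_t),$$
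and $E_0=O(H)$. Write $\Delta r=r_{t+1}-r_t$ and $\Delta\nu=\nu_{t+1}-\nu_t$. Then $\|\Delta r\|_\infty\le2\gamma L$.

The regularized suboptimality of a policy equals $\lambda$ times the relative entropy of its trajectory law with respect to the optimal one. Pinsker's inequality therefore gives
$$U(r_{t+1})\le U(r_t)+\langle\Delta r,\nu_t^+\rangle+2\gamma^2H^2L^2/\lambda.$$
Using the convexity of $\Omega$ and the identity $\nu_t^+-\nu_{t+1}=\frac{1-\gamma}\gamma\Delta\nu$, we obtain
$$E_{t+1}\le(1-\gamma)E_t+\tfrac{1-\gamma}\gamma\langle\Delta r,\Delta\nu\rangle+2\gamma^2H^2L^2/\lambda.\tag{E.1}$$
Under (1) the middle term is nonpositive. Take $\gamma=\min(1,\lambda)\varepsilon/(16H^2L^2)$. Then $E_T\le\varepsilon/4$ for some $T=O(\gamma^{-1}\log(2H/\varepsilon))$.

For nonlinearity $0$, the couplings are $B_h^\top B_hz$ plus constants. Since $W$ is symmetric, $r$ is the gradient of a quadratic function $\Phi(\nu)$. Each iteration increases $\Phi-\Omega$ by at least $\gamma E_t-2\gamma^2HL$. The total increase is $O(H)$, because rewards are bounded and the uniform policy minimizes $\Omega$. Taking $\gamma=\varepsilon/(16HL)$ gives $\min_tE_t\le\varepsilon/4$ after $O(H^2L/\varepsilon^2)$ iterations.

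For general $W$, use a step graphon within $\delta$ of it in the supremum norm. This needs $O(1/\delta)$ cells. Rewards change by at most $L\delta$ and exploitability by at most $2HL\delta$. Under (1), the middle term of (E.1) is now at most $4HL\delta$. The choice $\delta=\gamma\varepsilon/(100HL)$ completes the proof. $\blacksquare$

## F Supporting Lemmas

### F.1 An Unstable Direction

**Lemma F.1.** *If $\theta^2+\rho(W)^2>1$, there are interior points $\alpha_i$ with distinct rows, vectors $v_i$, and matrices $D_i$ with $\|D_i-I\|_{\rm op}<\theta$, such that for $M_{ij}=W(\alpha_i,\alpha_j)$,*
$$\Big\langle v_i,D_i\sum_jM_{ij}v_j\Big\rangle<0\quad\text{for every }i.\tag{F.1}$$
*If $\theta^2+\rho_{\rm loc}(W)^2>1$, the $D_i$ can be taken diagonal.*

*Proof.* Steps 1 and 2 treat the case $\theta^2+\rho_{\rm loc}^2>1$, and Step 3 treats the rest.

**Step 1: A negative sum.** We find points with distinct rows, a number $0<\theta'<\theta$, slopes $\sigma_i\in[1-\theta',1+\theta']$ and a vector $x$ with
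$$\sum_i\sigma_ix_i(Mx)_i<0.\tag{F.2}$$
If some matrix of values of $W$ at interior points is not positive semidefinite, merge points with equal rows and take $\sigma=\mathbf 1$.

Otherwise, every interior point with nonzero row has $W(\alpha,\alpha)>0$. We find disjointly supported $p,q$ with $p^\top Mp=q^\top Mq=1$ and $c=p^\top Mq>\sqrt{1-\theta^2}$. There are three cases.

- For a step graphon with $M\succ0$, use the definition of $\rho_{\rm loc}$.
- For a step graphon with singular $M$, take $Mx=0$ with $x_1\neq0$ after reordering. Normalizing $p=x_1\mathbf e_1$ and $q=p-x$ gives $c=1$.
- Otherwise the row is a continuous, non-constant function on some piece. A level set of a nonzero row then has a boundary point $\alpha_1$ interior to that piece. Choose $\alpha_2$ close to $\alpha_1$ with a different row. Then $M_{12}/\sqrt{M_{11}M_{22}}$ is arbitrarily close to $1$.

Choose $\theta'<\theta$ with $\sqrt{1-\theta'^2}<c$. Put $x=\sqrt{1-\theta'}\,p-\sqrt{1+\theta'}\,q$. Let $\sigma_i=1+\theta'$ on the support of $p$, and $\sigma_i=1-\theta'$ elsewhere. The sum in (F.2) equals $2\sqrt{1-\theta'^2}\,(\sqrt{1-\theta'^2}-c)<0$. By passing to a diagonal block, we may assume that $M$ is irreducible.

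**Step 2: Making every term negative.** Consider the convex cone generated by the vectors $(\sigma'_ix'_i(Mx')_i)_i$, over all $x'$ and all $\sigma'\in[1-\theta',1+\theta']^K$. Suppose a finite sum of generators, indexed by $e$, is entrywise negative. Then $v_i=(x_i^e)_e$ and $D_i=\operatorname{diag}(\sigma_i^e)_e$ satisfy (F.1).

If no such sum exists, separation gives a nonzero $u\ge0$ such that, with coordinatewise products,
$$u\sigma'\in\mathcal K:=\{a:\ \operatorname{diag}(a)M+M\operatorname{diag}(a)\succeq0\}\quad\text{for all such }\sigma'.$$
A positive semidefinite matrix with a zero diagonal entry has a zero row. Irreducibility therefore forces $u>0$.

The set $\mathcal K$ is a closed convex cone. Congruence by $\operatorname{diag}(1/a)$ shows that its positive elements are closed under $a\mapsto1/a$. They are thus closed under arithmetic and harmonic means. Iterating these two means shows that they are closed under geometric means.

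Taking $\sigma'=\sigma$ gives $u\sigma\in\mathcal K$. Taking $\sigma'=(1-\theta'^2)/\sigma$ and inverting gives $\sigma/u\in\mathcal K$. Hence $\sigma\in\mathcal K$, which contradicts (F.2).

**Step 3: General matrices.** If $\rho=1$, then $\rho_{\rm loc}=1$ and we are done. So let $M\succ0$ be the block matrix, with $0<\rho<1$. The minimum in Definition 4.2 is attained, since $M_{ii}/(1+\rho)\le\Lambda_{ii}\le M_{ii}/(1-\rho)$. Rescaling $M$ and the $v_i$ preserves (F.1), so assume $\Lambda=I$.

Let $Q_\pm$ be the convex hull of the vectors $(x_i^2)_i$, over unit $x$ with $Mx=(1\pm\rho)x$. We claim that $Q_+\cap Q_-\ne\emptyset$. Both are compact subsets of the simplex. If they were disjoint, some $h$ would have positive inner product with all of $Q_+$ and negative inner product with all of $Q_-$. Put $\Lambda'=I+\epsilon\operatorname{diag}(h)$, and consider
$$(1+\rho)\Lambda'-M\qquad\text{and}\qquad M-(1-\rho)\Lambda'.$$
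Each is a positive semidefinite matrix plus a perturbation that is positive on its kernel. Both are thus positive definite for small $\epsilon>0$, contradicting the minimality of $\rho$.

Write a common point of $Q_\pm$ as two convex combinations, and stack the eigenvectors, weighted by the square roots of the coefficients. This yields vectors $p_i,q_i$, not all zero, with
$$|p_i|=|q_i|,\qquad\sum_jM_{ij}p_j=(1+\rho)p_i,\qquad\sum_jM_{ij}q_j=(1-\rho)q_i.$$
Discard the indices with $p_i=0$. Put $v_i=(\sqrt{1-\rho}\,p_i,\sqrt{1+\rho}\,q_i)$ and $w_i=\sum_jM_{ij}v_j$. Then
$$|v_i|^2=2|p_i|^2,\qquad|w_i|^2=\langle v_i,w_i\rangle=2(1-\rho^2)|p_i|^2.$$
Choose $\theta'$ with $\sqrt{1-\rho^2}<\theta'<\theta$, and set $D_i=I-\theta'v_iw_i^\top/(|v_i||w_i|)$. Then
$$\langle v_i,D_iw_i\rangle=\big(\sqrt{1-\rho^2}-\theta'\big)|v_i||w_i|<0.\qquad\blacksquare$$

### F.2 Proof of Lemma B.1

Take the data of Lemma F.1 and put $G^0_{ij}=M_{ij}\langle v_i,D_iv_j\rangle$. By (F.1), $S=-\operatorname{diag}(G^0\mathbf 1)$ is a positive diagonal matrix, and $G^0+S$ is singular.

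All principal minors of $G^0+sS$ are positive for large $s$. Let $s^*\ge1$ be the largest value at which one of them vanishes. Restrict $G^0+s^*S$ to a minimal index set with vanishing minor, and call the result $G$. Then $G$ is singular and all its proper principal minors are positive.

The diagonal of $G$ is positive, because $\|D_i-I\|_{\rm op}<1$ gives $G^0_{ii}\ge0$. So $G$ has size $K\ge2$ and is not diagonal. After reordering, $M_{12}>0$.

The matrix $G$ has rank $K-1$. Hence $\operatorname{adj}G=ab^\top$, with $Ga=0$ and $b^\top G=0$. Each $a_ib_i$ is a proper principal minor, so it is positive. Replace $v_i$ by $a_iv_i$, and put $\kappa_i=a_i^2s^*S_{ii}$. This replaces $G$ by $\operatorname{diag}(a)\,G\operatorname{diag}(a)$ and preserves the signs of all principal minors. Property (a) follows with $u_i=b_i/a_i$.

For (b), let $e=(G+T)x$. The claim is trivial if $|e|>1$, so assume $|e|\le1$. Then $T=O(1)$, because $T_{ii}=|e_i-(Gx)_i|$ whenever $T_{ii}\ne0$.

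If $T\ne0$, then $\|x\|_\infty=1$. Expanding the determinant in principal minors of $G$ gives, for a fixed $c>0$,
$$c\operatorname{tr}T\le\det(G+T)=\|\operatorname{adj}(G+T)\,e\|_\infty=O(|e|).$$
So in all cases $|Gx|=O(|e|)$. The kernel of $G$ is spanned by $\mathbf 1$, and (b) follows. $\blacksquare$
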